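# The Closed Manifolds That Admit a Fast and Smooth Geodesic Feedback Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A geodesic feedback stabilizes a fully actuated kinematic system almost globally while a decoupled reduced state follows a shortest path to its target. A polynomial law of this kind is known when the reduced state is a point on a sphere. This paper treats every closed state manifold that is fibred, with connected fibres, over a closed Riemannian manifold of dimension at least two. A smooth geodesic feedback whose settling time has an exponential tail exists if and only if the reduced space is Blaschke at the target, i.e., all geodesics from the target stop minimizing at the same length. Otherwise no analytic geodesic feedback exists, and under every smooth one the settling time from a uniformly random initial state has no finite moment of any positive order. For each integer $k\ge2$ we construct a $C^{k-1,1}$ geodesic feedback that leaves a fraction $O(t^{-1/(k-1)})$ of the initial states unsettled at time $t$. This rate is optimal for an open and dense set of metrics on the reduced space, and for every metric if that space is $\mathsf{SO}(n)$, $n\ge4$. For the standard metric on these groups we also find the exact order of the trade-off between mean settling time and excess path length.

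*Keywords:* Attitude control, reduced attitude, geodesics, cut locus, Blaschke manifolds, settling time.

## 1. Introduction

No continuous time-invariant feedback stabilizes a point of a closed manifold globally [2], but smooth feedback can always do so almost globally [10]. Following shortest paths is harder. The optimal direction of motion is singular on the cut locus of the target, and control laws built from it inherit the singularity [4, 12]. On a sphere the problem disappears if the speed vanishes at the antipode [5]. Markdahl, Hoppe, Wang and Hu [13] combine this observation with full attitude stabilization. Their polynomial feedback stabilizes a rotation matrix almost globally on $\mathsf{SO}(n)$ while one column moves autonomously along a great circle. The same law can decouple several columns, but the geodesic property is only established for one.

This paper determines how far their design objective can be met, by any feedback and with any closed manifold as the reduced state space. A smooth geodesic feedback can settle quickly only if the reduced space is Blaschke at the target, and an analytic one can exist only in that case. The condition is also sufficient (Theorem 11). Consequently, for $n\ge4$, no analytic law steers two or more columns of a rotation matrix along shortest paths of the Stiefel manifold, whatever metric is placed on it (Corollary 14). Analytic controllers that use memory, time variation or torque inputs do not remove the obstruction (Proposition 13).

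The cost of smoothness in the remaining cases obeys a simple law. With $k\ge2$ bounded derivatives, the unsettled fraction of initial states can always be made $O(t^{-1/(k-1)})$. For an open and dense set of metrics no faster rate is possible, regardless of dimension and topology (Theorem 9). The lower bound persists when the paths are only nearly optimal. On $\mathsf{SO}(n)$, $n\ge4$, with the standard metric and a fixed bound on $k$ derivatives, the least mean settling time compatible with an excess length $\varepsilon$ has order $\varepsilon^{2-k}$ for $k\ge3$ and $\log(1/\varepsilon)$ for $k=2$ (Theorem 15).

Blaschke manifolds are a classical subject, and we use their structure theory as presented by Besse [1]. One corollary, and nothing else, uses the recent proof of the Blaschke conjecture [16]. The construction on general manifolds rests on an estimate of the scale on which the distance function is smooth (Lemma 19). The closest results known to us are the Lipschitz continuity of the cut time [7, 9, 11] and the Hölder regularity of the normal distance in planar analytic domains [6]. The proof of the estimate borrows the idea of self-concordance [15]. The passage from the reduced to the full state is a cascade argument, cf. [20], made quantitative by a density in the manner of Rantzer [17].

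## 2. Preliminaries

Let $\mathcal B$ be a closed connected smooth Riemannian manifold of dimension $m\ge2$, with distance $d$ and open balls $B(x,r)$. Fix $p\in\mathcal B$ and set $\vartheta=d(p,\cdot)$. For a unit vector $v\in\mathsf T_p\mathcal B$ let $\gamma_v(r)=\exp_p(rv)$. The *cut time* $\rho(v)$ is the largest $r$ with $\vartheta(\gamma_v(r))=r$. The *cut locus* $\mathcal C$ consists of the points $\gamma_v(\rho(v))$.

The following facts are standard [18]. The function $\rho$ is continuous and does not exceed the first conjugate time. The set $\mathcal C$ is closed and has measure zero, and $\vartheta^2$ is smooth outside it. The pairs $(r,v)$ with $0<r<\rho(v)$ are coordinates on $\mathcal B\setminus(\mathcal C\cup\{p\})$, with a bounded volume element $J(r,v)\,\mathrm dr\,\mathrm dv$. For fixed $r_0>0$, Bishop's comparison theorem gives
$$J(r',v)\le CJ(r,v),\qquad r_0\le r\le r'\le\rho(v).\tag{1}$$
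A cut point that is not conjugate to $p$ along $\gamma_v$ is joined to $p$ by at least two shortest paths. The points with at least two shortest paths form a dense subset of $\mathcal C$ [3].

For $q\ne p$, let $\mathcal V_q\subset\mathsf T_q\mathcal B$ be the set of unit initial velocities of shortest paths from $q$ to $p$. The first variation formula reads
$$\vartheta(\exp_q\xi)=\vartheta(q)-h_q(\xi)+o(|\xi|),\qquad h_q(\xi)=\max_{\nu\in\mathcal V_q}\langle\nu,\xi\rangle.\tag{2}$$
Let $\mathcal G_q$ be the cone of vectors $\xi$ for which the maximizer $\nu(\xi)$ is unique. It is the set where the convex function $h_q$ is differentiable, so it has full measure, and $\nabla h_q(\xi)=\nu(\xi)$ there.

The manifold is *Blaschke at $p$* if $\rho$ is a constant $L$. In that case the following hold [1, Chapters 5 and 7].

- (B1) The set $\mathcal C$ is a smooth submanifold, and $v\mapsto\gamma_v(L)$ is a submersion onto it.
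- (B2) Every $\gamma_v$ first returns to $p$ at time $2L$.
- (B3) (Bott–Samelson) The mod 2 cohomology of $\mathcal B$ is that of a sphere or a projective space.

A vector field is $C^{k-1,1}$ if its derivatives of order $k-1$ are Lipschitz. Throughout, $k\ge2$ is an integer, smooth means $C^\infty$, and analytic means real analytic. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on time or on the initial state.

## 3. Problem Description

### 3.1. Stabilization and Decoupling

The full state $z$ belongs to a closed connected Riemannian manifold $\mathcal E$. The reduced state is $x=\Pi(z)$, where $\Pi:\mathcal E\to\mathcal B$ is a smooth submersion with connected fibres. The target is $z_*$, and $p=\Pi(z_*)$. The case $\mathcal E=\mathcal B$ is allowed. The setting of [13] is $\mathcal E=\mathsf{SO}(n)$, $\mathcal B=\mathcal S^{n-1}$ and $\Pi(R)=Re_1$. We say that *the data are analytic* if both Riemannian manifolds and $\Pi$ are analytic.

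The kinematics are fully actuated, so a feedback is a Lipschitz vector field $U$ on $\mathcal E$ and the closed loop is $\dot z=U(z)$. The feedback is *admissible* if $z_*$ is almost globally asymptotically stable and the reduced state is decoupled, i.e., $\dot x=X(x)$ for a vector field $X$ on $\mathcal B$. Local sections of $\Pi$ show that $X$ is as regular as $U$.

### 3.2. Excess Length and Settling Time

The *excess* of an admissible feedback is the essential supremum over $x(0)\in\mathcal B$ of
$$\int_0^\infty|X(x(t))|\,\mathrm dt-\vartheta(x(0)).$$
An admissible feedback with zero excess is *geodesic*. If the excess is at most $\varepsilon$, then
$$\int_0^t|X(x(\tau))|\,\mathrm d\tau\le\vartheta(x(0))-\vartheta(x(t))+\varepsilon\tag{3}$$
for all trajectories and all $t\ge0$. For almost every trajectory this holds because a length of at least $\vartheta(x(t))$ remains to be travelled. It extends to the others by continuity.

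Fix a compact neighborhood $\mathcal W$ of $z_*$ with $\Pi(\mathcal W)\cap\mathcal C=\emptyset$. The *settling time* and the *unsettled fraction* are
$$T(z(0))=\inf\{t\ge0\mid z(\tau)\in\mathcal W\text{ for all }\tau\ge t\},\qquad S(t)=\frac{\operatorname{vol}\{T>t\}}{\operatorname{vol}\mathcal E}.$$
The mean settling time is $\int_0^\infty S(t)\,\mathrm dt$.

### 3.3. Problem Statement

Any geodesic motion can be made smooth by slowing it down enough near $\mathcal C$. The question is therefore one of speed. We ask when a smooth geodesic feedback can make $S$ decay exponentially, when an analytic geodesic feedback exists, and how fast $S$ can decay otherwise.

## 4. Control Design

The field $Z=-\frac12\nabla\vartheta^2$ is smooth outside $\mathcal C$ and points along shortest paths to $p$. For $x\notin\mathcal C$, define the *regularity radius* $\ell(x)$ as the supremum of all $l\in(0,1]$ such that
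$$B(x,l)\cap\mathcal C=\emptyset,\qquad|\nabla^jZ|\le l^{-j}\ \text{ on }B(x,l),\quad 1\le j\le k.$$
Set $\ell=0$ on $\mathcal C$. If $l$ qualifies at $x$, then $l-d(x,x')$ qualifies at $x'$ whenever it is positive. Hence $\ell$ is 1-Lipschitz. It is positive outside $\mathcal C$ and at most $d(\cdot,\mathcal C)$.

Whitney's construction of a regularized distance [19, Chapter VI] applies to $\ell$. Take a maximal disjoint family of balls $B(x_i,c\ell(x_i))$ with $c$ small, and sum bump functions of height $\ell(x_i)$ on fixed dilates of these balls. The result is a smooth function $\tilde\ell$ on $\mathcal B\setminus\mathcal C$ with
$$c\ell\le\tilde\ell\le C\ell,\qquad|\nabla^j\tilde\ell|\le C\ell^{1-j},\quad1\le j\le k.\tag{4}$$

We also need a motion on the fibre $\mathcal F=\Pi^{-1}(p)$. If $\mathcal F$ is a point, set $Y_0=0$. Otherwise take a Morse function $\varphi$ on $\mathcal F$ whose only local minimum is $z_*$ [10]. Near any other critical point there are coordinates $(a,b)$, with $\dim a\ge1$, in which $\varphi=\mathrm{const}-\frac12|a|^2+\frac12|b|^2$. Choose an auxiliary metric on $\mathcal F$ such that $Y_0=-\operatorname{grad}\varphi$ equals $(Ka,-b)$ in these coordinates, where $K>\dim\mathcal F$. Then $Y_0$ has positive divergence at every equilibrium other than $z_*$.

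**Algorithm 1.** Set $X=fZ$ outside $\mathcal C$ and $X=0$ on $\mathcal C$, with one of the gains
$$\text{(A)}\quad f=\frac{\sin(\pi\vartheta/L)}{\pi\vartheta/L}\quad\text{if }\rho\equiv L,\qquad\qquad\text{(B)}\quad f=\tilde\ell^{\,k}\quad\text{in general}.$$
The feedback is $U=X^{\mathrm h}+Y$. Here $X^{\mathrm h}$ is the lift of $X$ orthogonal to the fibres, and $Y$ is a smooth extension of $Y_0$ to $\mathcal E$ that is tangent to the fibres.

*Remark 2.* On the unit sphere, gain (A) yields $\dot x=p-\langle p,x\rangle x$, which is the reduced closed loop of [13]. As in that paper, the two terms of $U$ act at the same time and no switching occurs.

## 5. The Reduced State

We first analyze the reduced motion under Algorithm 1. We then identify points of $\mathcal C$ at which every regular geodesic feedback is forced to be slow.

### 5.1. Convergence

Fix $r_0>0$, and let $T_0(x)$ be the first time at which the solution of $\dot x=X(x)$ from $x$ satisfies $\vartheta\le r_0$.

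**Proposition 3.** *Under Algorithm 1, every reduced trajectory that starts outside $\mathcal C$ converges to $p$ along the shortest path.*

*With gain (A), $X$ is smooth, it is analytic if the data are, and $\operatorname{vol}\{T_0>t\}\le Ce^{-t}$.*

*With gain (B), $X$ is $C^{k-1,1}$ and $\operatorname{vol}\{T_0>t\}\le Ct^{-1/(k-1)}$.*

*Proof.* In polar coordinates $\dot v=0$ and $\dot r=-fr$ with $f>0$. This proves the first claim.

With gain (A), $X=(L/\pi)^2\nabla\cos(\pi\vartheta/L)$. Since $L-\vartheta=d(\cdot,\mathcal C)$, the cosine is an entire function of $\vartheta^2$ and also of $d(\cdot,\mathcal C)^2$. The first is smooth outside $\mathcal C$, and the second is smooth near $\mathcal C$ by (B1). For analytic data, (B1) makes $\mathcal C$ an analytic submanifold, so both are analytic. Along trajectories, $e^t\tan(\pi r/2L)$ is constant. Thus $T_0>t$ implies $L-\vartheta\le Ce^{-t}$, and the volume bound follows.

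With gain (B), the definition of $\ell$ and (4) give $|\nabla^jX|\le C\ell^{k-j}\le C\,d(\cdot,\mathcal C)^{k-j}$ for $0\le j\le k$. The extension by zero is therefore $C^{k-1,1}$.

To estimate $T_0$, consider $r\ge r_0$ and put
$$s=\rho(v)-r,\qquad\mu(r,v)=\int_r^{\rho(v)}J(r',v)\,\mathrm dr'.$$
By (1), $\mu\le CsJ$. Lemma 19 in Appendix A states that $\ell\ge cs\sqrt J$. Since $J$ is bounded and $k/2\le k-1$,
$$\ell^k\ge cs^kJ^{k/2}\ge cs^kJ^{k-1}\ge c\,\mu^k/J.$$
Using $\partial_r\mu=-J$, we obtain
$$T_0(\gamma_v(r))\le C\int_{r_0}^r\frac{J}{\mu^k}\,\mathrm dr'\le C\mu(r,v)^{1-k}.$$
So $T_0>t$ implies $\mu\le Ct^{-1/(k-1)}$. On each ray, the set where $\mu\le\lambda$ has measure at most $\lambda$ with respect to $J\,\mathrm dr$. Integration over $v$ completes the proof. ∎

### 5.2. Corners of the Cut Locus

Call $q\in\mathcal C$ a *corner* if $\mathcal V_q$ has at least two elements and contains no pair of opposite vectors. The sharp rate will be obtained under the following condition.

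- **(G)** The manifold $\mathcal B$ is not Blaschke at $p$, and some cut point $\gamma_v(\rho(v))$ is not conjugate to $p$ along $\gamma_v$.

**Proposition 4.** *If $\mathcal B$ is not Blaschke at $p$, then a corner exists. Under (G), there is a nonempty open set $\mathcal O$ of unit vectors $v$ such that $\gamma_v(\rho(v))$ is a corner and $J(\rho(v),v)>0$.*

*Proof.* Let $\mathcal L$ be the closed set of all $t\ge0$ such that $\gamma_v(t)=p$ for some $v$. Geodesic loops at $p$ of bounded length are critical points of the energy on a finite-dimensional manifold of broken geodesics [14, §16]. By Sard's theorem, $\mathcal L$ has measure zero.

Two opposite vectors in $\mathcal V_q$ produce a geodesic loop of length $2\vartheta(q)$. A point $q$ with two shortest paths is therefore a corner whenever $2\vartheta(q)\notin\mathcal L$. If $\rho$ is not constant, its range contains an interval. Then $\{q\in\mathcal C\mid2\vartheta(q)\notin\mathcal L\}$ is nonempty and open in $\mathcal C$. By density it contains a point with two shortest paths, which is a corner.

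Assume (G), and let $\mathcal O_0$ be a connected component of the nonempty open set $\{v\mid J(\rho(v),v)>0\}$. If $\rho$ is not constant on $\mathcal O_0$, take $\mathcal O=\{v\in\mathcal O_0\mid2\rho(v)\notin\mathcal L\}$.

It remains to exclude $\rho\equiv L$ on $\mathcal O_0$. In that case $v\mapsto\gamma_v(L)$ immerses $\mathcal O_0$ as a hypersurface on which $\vartheta=L$. By (2), every shortest path from this hypersurface to $p$ is normal to it. There are at least two from each of its points, so $\gamma_v$ continues on $[L,2L]$ as a shortest path back to $p$. This holds on an open set of $v$, so every normal Jacobi field that vanishes at $0$ also vanishes at $2L$.

A nonzero field of this kind has no zero in $(0,L]$ by the choice of $\mathcal O_0$. It has none in $(L,2L)$ because $\gamma_v|_{[L,2L]}$ is minimizing. Hence the index form of $\gamma_v|_{[0,3L/2]}$ is nonnegative. This property passes to all $v$ in the closure of $\mathcal O_0$ and rules out a conjugate point at $L=\rho(v)$. Thus $\mathcal O_0$ is open and closed in the unit sphere, which is connected since $m\ge2$. Then $\rho\equiv L$ everywhere, contrary to (G). ∎

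**Proposition 5.** *Condition (G) holds for an open and dense set of metrics on $\mathcal B$ in the $C^\infty$ topology. If $\mathcal B$ is not simply connected, then (G) holds for every metric that is not Blaschke at $p$.*

*Proof.* Limits of shortest paths are shortest, and limits of conjugate points are conjugate. So the metrics for which every $\gamma_v$ minimizes up to $\max\vartheta$ form a closed set, and so do those for which every $\gamma_v$ minimizes up to a conjugate point. Condition (G) is the complement of these two sets, and is open.

For density, take two shortest paths $\gamma_1,\gamma_2$ from $p$ to a cut point $q$. If the metric is Blaschke at $p$, take the two halves of a loop from (B2). Multiply the metric by $1+\eta\chi\,d(\cdot,\gamma_1)^2$. Here $\eta>0$ is small, and $\chi\ge0$ is a bump function at an interior point of $\gamma_1$ whose small support avoids $\gamma_2$. Both paths remain shortest, so $q$ remains their cut point.

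The index form of $\gamma_1$ gains a nonnegative term that is positive on every nonzero normal Jacobi field. It therefore becomes positive definite, and $q$ is not conjugate along $\gamma_1$. If the old metric was not Blaschke at $p$, neither is the new one for small $\eta$. If it was, the added term is positive definite on the kernel of the index form of the whole loop. The loop then becomes nondegenerate for small $\eta$, which is incompatible with (B2). In both cases (G) holds.

Finally, a shortest noncontractible loop at $p$ lifts to a shortest path in the universal cover. It has no conjugate point before its end, yet it stops minimizing in $\mathcal B$ no later than its midpoint. ∎

### 5.3. Flatness at a Corner

**Proposition 6.** *Let $q$ be a corner. If a polynomial vector field $P$ on $\mathsf T_q\mathcal B$ satisfies $P(\xi)\in\mathbb R\,\nu(\xi)$ for all $\xi\in\mathcal G_q$, then $P=0$.*

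*Proof.* Otherwise choose $\xi$ with $\pm\xi\in\mathcal G_q$ and $P(-\xi)\ne0$. We have $P(t\xi)\in\mathbb R\,\nu(\xi)$ for $t>0$. Since $P$ is polynomial, the same holds for $t=-1$. Hence $\nu(-\xi)=\pm\nu(\xi)$. The minus sign is excluded at a corner. The plus sign makes the maximum and minimum of $\langle\cdot,\xi\rangle$ on $\mathcal V_q$ equal. As $\mathcal V_q$ has at least two elements, this contradicts $\xi\in\mathcal G_q$. ∎

**Proposition 7.** *Let $q$ be a corner.*

*(a) There is a constant $A=A(q,k)$ such that every vector field $X$ that satisfies (3) and $\|X\|_{C^{k-1,1}}\le\Lambda$ obeys*
$$|X|\le A\Lambda r^k\ \text{ on }B(q,r)\qquad\text{for all }r>0\text{ with }r\ge A\varepsilon.\tag{5}$$

*(b) If $X$ is $C^1$ and satisfies (3) with $\varepsilon=0$, then $X$ and its derivative vanish at $q$.*

*Proof.* Work in normal coordinates at $q$. Let $X_j$ satisfy (3) with $\varepsilon=\varepsilon_j$. Suppose that $r_j\to0$, that $\varepsilon_j/r_j\to0$, and that for some $M_j>0$ the fields $X_j(r_j\xi)/M_j$ converge locally uniformly to a polynomial field $P$. We claim that $P=0$.

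The trajectories of the rescaled fields are dilated and reparametrized trajectories of $X_j$. On short time intervals they converge to those of $P$, by Grönwall's inequality. Divide (3) by $r_j$ and use (2). In the limit, the trajectories of $P$ satisfy
$$\int_0^t|P(\xi(\tau))|\,\mathrm d\tau\le h_q(\xi(t))-h_q(\xi(0)).$$
If $\xi(0)=\xi\in\mathcal G_q$, then dividing by $t$ and letting $t\downarrow0$ gives $|P(\xi)|\le\langle\nu(\xi),P(\xi)\rangle$. So $P(\xi)$ is parallel to $\nu(\xi)$, and the claim follows from Proposition 6.

For (b), apply the claim to $X_j=X$, first with $M_j=1$ and then with $M_j=r_j$.

For (a) we may take $\Lambda=1$, since (3) is unchanged when $X$ is multiplied by a positive constant. If no $A$ works, there are $X_j$, $\varepsilon_j$ and $r_j\ge j\varepsilon_j$ such that
$$M_j=\sup_{B(q,r_j)}|X_j|>jr_j^k.$$
In particular $r_j\to0$. By Taylor's theorem, $X_j(r_j\xi)/M_j=P_j(\xi)+O(|\xi|^k/j)$, where $P_j$ is a polynomial field of degree less than $k$. The supremum of $|P_j|$ on the unit ball tends to one. A subsequence therefore converges to a nonzero polynomial field, which contradicts the claim. ∎

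## 6. The Full State

### 6.1. Lifting the Reduced Motion

**Proposition 8.** *The feedback of Algorithm 1 is geodesic and makes $z_*$ locally exponentially stable. For a suitable $r_0$,*
$$S(t)\le C\operatorname{vol}\{T_0>ct\}+Ce^{-ct}.\tag{6}$$
*If the data are analytic and gain (A) is used, then $Y$ can be modified so that $U$ is analytic and the same conclusions hold.*

*Proof.* The case where $\mathcal F$ is a point follows from Proposition 3, so assume $\dim\mathcal F\ge1$. The linearization of $U$ at $z_*$ is block triangular. Its diagonal blocks are $-f(p)I$ and the linearization of $Y_0$, so it is Hurwitz. A quadratic Lyapunov function provides a forward invariant open neighborhood $\mathcal W_0\subset\mathcal W$ of $z_*$ that is attracted to $z_*$.

Let $\omega$ be $e^{-\lambda\varphi}$ times the auxiliary volume density on $\mathcal F$. Then
$$\operatorname{div}_\omega Y_0=\operatorname{div}Y_0+\lambda|\operatorname{grad}\varphi|^2.$$
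For large $\lambda$ this is positive on the compact set $\mathcal F\setminus\mathcal W_0$, because the first term is positive at the critical points in that set.

Extend $\omega$ to a smooth positive density along all fibres. The flow of $U$ maps fibres to fibres. Its Jacobian between them is the exponential of the time integral of a continuous function on $\mathcal E$, and this function equals $\operatorname{div}_\omega Y_0$ on $\mathcal F$. The function is at least $-C$ everywhere. If $r_0$ is small, it is at least $c$ on $\{\vartheta\circ\Pi\le r_0\}\setminus\mathcal W_0$.

Fix $t$ and a point $x$ with $T_0(x)\le t$. Let $\mathcal A_x$ be the set of initial states over $x$ that have not entered $\mathcal W_0$ by time $t$. Its image at time $t$ lies in one fibre and so has bounded measure. Hence
$$\omega(\mathcal A_x)\exp\big[c(t-T_0(x))-CT_0(x)\big]\le C.$$
Thus $\omega(\mathcal A_x)\le Ce^{-ct}$ whenever $T_0(x)$ is at most a small multiple of $t$. Integrating over $x$, we find that the right-hand side of (6) bounds the fraction of states that have not entered $\mathcal W_0$. This proves (6) and almost global attraction. The reduced dynamics are $\dot x=X(x)$, so the feedback is geodesic by Proposition 3.

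The Lyapunov inequality on $\mathcal W_0$ and the sign of the divergence persist if $Y$ is replaced by a $C^1$-close field that is tangent to the fibres and vanishes at $z_*$. For analytic data, an analytic field of this kind is obtained as follows. Embed $\mathcal E$ analytically in a Euclidean space [8], approximate $Y$ in $C^1$ by a polynomial map, subtract the value of that map at $z_*$, and project orthogonally onto the tangent spaces of the fibres. ∎

### 6.2. The Optimal Rate

We can now prove the two main results.

**Theorem 9.** *Let $k\ge2$.*

*(a) There is always a $C^{k-1,1}$ geodesic feedback that makes $z_*$ locally exponentially stable and satisfies*
$$S(t)\le Ct^{-1/(k-1)}.$$

*(b) Suppose that $\mathcal B$ is not Blaschke at $p$. Set $\kappa=1$ if (G) holds and $\kappa=m$ otherwise. There is a constant $c>0$, independent of the feedback, such that every admissible feedback with $\|X\|_{C^{k-1,1}}\le\Lambda$ and excess at most $\varepsilon$ satisfies*
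$$S(t)\ge c\,(1+\Lambda t)^{-\kappa/(k-1)}\qquad\text{whenever }(1+\Lambda t)\,\varepsilon^{k-1}\le c.$$

*In particular, under (G) the rate in (a) is optimal among all $C^{k-1,1}$ geodesic feedbacks.*

*Proof.* Part (a) follows from Propositions 3 and 8.

For (b), let $q$ be a corner and let $A$ be as in Proposition 7. Choose a small $r_1<d(\mathcal C,\Pi(\mathcal W))$ with $r_1^{1-k}\ge2A$, and put
$$r=r_1(1+\Lambda t)^{-1/(k-1)}.$$
For small $c$, the restriction on $t$ implies $r\ge A\varepsilon$. By (5), a trajectory that starts in $B(q,r/2)$ remains in $B(q,r)$ for a time of at least $r^{1-k}/(2A\Lambda)>t$. So $T>t$ on $\Pi^{-1}(B(q,r/2))$, and $S(t)\ge cr^m$.

Now assume (G) and take $\mathcal O$ from Proposition 4. Let $\mathcal O_j$ consist of those $v\in\mathcal O$ for which Proposition 7(a) holds at $\gamma_v(\rho(v))$ with $A=j$. These sets are closed in $\mathcal O$, cover it, and do not depend on the feedback. One of them contains a compact set $\mathcal K$ of positive measure. The preceding argument applies with the same $A$ and $r$ to all $v\in\mathcal K$. It shows that $T>t$ over every point
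$$\gamma_v(r'),\qquad v\in\mathcal K,\quad\rho(v)-r/2<r'<\rho(v).$$
If $r_1$ is small, then $J\ge c$ at these points. They therefore occupy a volume of at least $cr$, and $S(t)\ge cr$. ∎

*Remark 10.* The nonconjugacy in (G) is needed for $\kappa=1$. On a product of two unit 2-spheres, let $u=d(\cdot,\mathcal C)$. Then $\ell\ge cu$, so gain (B) yields $T_0\le Cu^{1-k}$. Since $\operatorname{vol}\{u<\delta\}\le C\delta^2$, it follows that $S(t)\le Ct^{-2/(k-1)}$.

### 6.3. Classification

**Theorem 11.** *The following are equivalent.*

1. *The manifold $\mathcal B$ is Blaschke at $p$.*
2. *Some smooth geodesic feedback satisfies $S(t)\le Ce^{-ct}$.*
3. *Some $C^1$ geodesic feedback satisfies $S(t)\le Ce^{-ct}$.*
4. *Some smooth geodesic feedback satisfies $\int_{\mathcal E}T^\alpha<\infty$ for some $\alpha>0$.*

*If the data are analytic, these are also equivalent to the following.*

5. *An analytic geodesic feedback exists.*

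*Proof.* Propositions 3 and 8 show that 1 implies 2 and 5. Clearly 2 implies 3 and 4. Suppose that 1 fails, and let $q$ be a corner.

Consider a $C^1$ geodesic feedback and any $\lambda>0$. By Proposition 7(b), $|X|\le\lambda\,d(\cdot,q)$ on some ball $B(q,r_\lambda)$ that avoids $\Pi(\mathcal W)$. Trajectories from $B(q,r_\lambda e^{-\lambda t})$ are still in that ball at time $t$. Hence $S(t)\ge c_\lambda e^{-m\lambda t}$ for every $\lambda>0$, and 3 fails.

A smooth geodesic feedback is subject to Theorem 9(b) for every $k$. Taking $m/(k-1)<\alpha$ contradicts the bound $S(t)\le Ct^{-\alpha}$ that 4 would imply.

For an analytic geodesic feedback, (5) holds with $\varepsilon=0$ for every $k$. So $X$ vanishes to infinite order at $q$, and hence identically. This contradicts almost global attraction. ∎

**Corollary 12.** *The conditions of Theorem 11 hold for every target if and only if the injectivity radius of $\mathcal B$ equals its diameter. By [16], this is the case exactly when $\mathcal B$ is, up to scale, a round sphere or a standard real, complex, quaternionic or octonionic projective space. If $\mathcal B$ is homogeneous, it suffices to consider one target.*

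*Proof.* Being Blaschke at every point is equivalent to equality of the injectivity radius and the diameter [1, Chapter 5]. The preprint [16] proves that a closed connected Riemannian manifold with this equality is, up to scale, a standard compact rank-one symmetric space. The converse is classical. ∎

### 6.4. Dynamic Feedback

The analytic obstruction requires neither stability nor a memoryless controller. Describe an arbitrary analytic closed loop by an analytic vector field on an analytic manifold $\mathcal Z$, an analytic output $y:\mathcal Z\to\mathcal B$, and an analytic initialization $\iota:\mathcal E\to\mathcal Z$ with $y\circ\iota=\Pi$. The state may contain a clock, integrators, or the velocities of a mechanical system that starts at rest.

**Proposition 13.** *Let the data be analytic and $\mathcal B$ not Blaschke at $p$. Suppose that, for a nonempty open set of $z$, the output from $\iota(z)$ lies on a shortest path from $\Pi(z)$ to $p$ for all small $t\ge0$. Then the output from $\iota(z)$ is constant in time for every $z\in\mathcal E$.*

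*Proof.* Otherwise let $j\ge1$ be the least order for which the $j$th time derivative of the output at $t=0$ is not identically zero in $z$. This derivative is a vector in $\mathsf T_{\Pi(z)}\mathcal B$ that depends analytically on $z$. It is parallel to $\nabla\vartheta$ on an open subset of the connected set $\Pi^{-1}(\mathcal B\setminus(\mathcal C\cup\{p\}))$, and hence on all of it. Restriction to a suitable analytic local section near a corner $q$ gives a nonzero analytic field near $q$ that is parallel to $\nabla\vartheta$ outside $\mathcal C$. Let $P\ne0$ be its leading Taylor term in normal coordinates.

Given $\xi\in\mathcal G_q$, choose points $r_i\xi_i\notin\mathcal C$ with $r_i\downarrow0$, $\xi_i\to\xi$ and $-\nabla\vartheta(r_i\xi_i)\to w$. Follow the shortest path from $r_i\xi_i$ for a length $r_it$ and apply (2). In the limit, $h_q(\xi+tw)=h_q(\xi)+t$ for $t\ge0$. So $\langle\nu(\xi),w\rangle=1$, i.e., $w=\nu(\xi)$. It follows that $P(\xi)\in\mathbb R\,\nu(\xi)$, contrary to Proposition 6. ∎

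## 7. Attitude Control on $\mathsf{SO}(n)$

Let $\mathcal E=\mathsf{SO}(n)$, $n\ge3$, and let $\Pi(R)$ consist of the first $j$ columns of $R$, where $1\le j\le n-1$. Then $\mathcal B$ is a Stiefel manifold, and $\mathcal B\simeq\mathsf{SO}(n)$ for $j=n-1$. These are the reduced attitudes decoupled in [13].

**Corollary 14.** *If $n\ge4$ and $j\ge2$, the conditions of Theorem 11 fail for every metric on $\mathcal B$ and every target. If $\mathcal B=\mathsf{SO}(3)$ carries the kinetic energy metric of a rigid body, they hold if and only if the three principal moments of inertia are equal. Whenever they fail for $\mathcal B=\mathsf{SO}(n)$, the rate of Theorem 9(a) is optimal.*

*Proof.* By (B3), the nonzero mod 2 Betti numbers of a manifold that is Blaschke at a point all equal one, and they occur in multiples of the lowest positive degree. The mod 2 Poincaré polynomial of $\mathcal B$ is $\prod_{i=n-j}^{n-1}(1+t^i)$. For $j\ge2$, the degrees $n-j$ and $n-j+1$ both occur, which forces $n-j=1$. But then the coefficient of $t^3$ is two for $n\ge4$.

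On $\mathsf{SO}(3)$, rotation about a principal axis with moment $I_i$ is a geodesic. Its first return length is proportional to $\sqrt{I_i}$, so (B2) forces equal moments. Equal moments give a round projective space. The last claim follows from Proposition 5, since $\mathsf{SO}(n)$ is not simply connected. ∎

From now on let $\mathcal E=\mathcal B=\mathsf{SO}(n)$ with the standard bi-invariant metric and target $I$. The cut locus is $\mathcal N=\{R\mid-1\in\sigma(R)\}$, and $Z(R)=-(\operatorname{Log}R)R$. In this case the dependence of Theorem 9(b) on the excess is also sharp.

**Theorem 15.** *Let $n\ge4$ and $k\ge2$. Consider the admissible feedbacks with $\|X\|_{C^{k-1,1}}\le\Lambda$ and excess at most $\varepsilon$. For all sufficiently small $\varepsilon>0$, the infimum of their mean settling times lies between two positive constant multiples of*
$$\Lambda^{-1}\log(1/\varepsilon)\quad\text{if }k=2,\qquad\qquad\Lambda^{-1}\varepsilon^{2-k}\quad\text{if }k\ge3.$$
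*The constants depend only on $n$, $k$ and $\mathcal W$.*

*Proof.* Condition (G) holds by Corollary 14 and Proposition 5. Integrating the bound of Theorem 9(b) over its range of validity gives the lower bound.

For the upper bound, let $\theta_i\in[0,\pi]$ be the rotation angles of $R$ and put $u=\pi-\max_i\theta_i$. Cauchy's integral around discs of radius $cu$ centered at the eigenvalues shows that $\operatorname{Log}$ is holomorphic and uniformly bounded on a complex ball of radius $cu$ about $R$. Cauchy's estimates then give $\ell\ge cu$.

Take a smooth odd function $\chi$ that is supported in $[-2,2]$, is nonnegative on $[0,2]$, and satisfies $\chi(\tau)=\tau$ on $[-1,1]$. On $[0,2\pi]$, expand $\chi((\pi-\theta)/\varepsilon)=\sum_{l\ge1}g_l\sin l\theta$. Integration by parts gives $|g_l|\le C\varepsilon(1+l\varepsilon)^{-k-2}$. Hence
$$G(R)=\tfrac12\sum_{l\ge1}g_l(R^l-R^{-l})\in\mathsf{so}(n)$$
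has $C^k$ norm at most $C\varepsilon^{-k}$. The feedback
$$X=\tilde\ell^{\,k}Z-\varepsilon^kG(R)R$$
is therefore bounded in $C^{k-1,1}$, uniformly in $\varepsilon$.

This feedback preserves the invariant planes of $R$. Outside $\mathcal N$ the angles obey
$$\dot\theta_i=-\tilde\ell^{\,k}\theta_i-\varepsilon^k\chi((\pi-\theta_i)/\varepsilon).$$
They all decrease to zero, so the feedback is admissible. Both terms of $X$ decrease $\vartheta$, and the first does so at a rate equal to its norm. The first term thus contributes a length of at most $\vartheta(R(0))$. The second moves each angle by at most $2\varepsilon$ in total. The excess is hence at most $C\varepsilon$.

While $u\le\pi/2$ we have $\dot u\ge cu^k$, and while $u\le\varepsilon$ we have $\dot u\ge\varepsilon^{k-1}u$. Once $u\ge\pi/2$, the remaining settling time is bounded. In terms of the initial value of $u$,
$$T\le Cu^{1-k}\quad\text{if }u\ge\varepsilon,\qquad\qquad T\le C\varepsilon^{1-k}\big(1+\log(\varepsilon/u)\big)\quad\text{if }u<\varepsilon.$$
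By Weyl's integration formula, $u$ has a bounded density. The mean of $T$ is therefore at most $C\log(1/\varepsilon)$ for $k=2$ and $C\varepsilon^{2-k}$ for $k\ge3$. Finally, replace $\varepsilon$ by $\varepsilon/C$ and multiply $X$ by $\Lambda/C$. ∎

## 8. An Example with Exact Solutions

The differentiability required in condition 3 of Theorem 11 cannot be weakened to Lipschitz continuity.

**Example 16.** Let $\theta=\|\operatorname{Log}R\|_2$ be the largest rotation angle of $R\in\mathsf{SO}(n)$. Consider
$$\dot R=-\frac{\sin\theta}{\theta}(\operatorname{Log}R)R,$$
with right-hand side zero on $\mathcal N$. The function $\theta$ is Lipschitz, and the derivative of $\operatorname{Log}$ along $\mathsf{SO}(n)$ has norm at most $\theta/\sin\theta$. The right-hand side is therefore Lipschitz. For $R_0\notin\mathcal N\cup\{I\}$ the solution is
$$R(t)=\exp\Big(\frac{\theta(t)}{\theta_0}\operatorname{Log}R_0\Big),\qquad\tan\frac{\theta(t)}2=e^{-t}\tan\frac{\theta_0}2.$$
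So the feedback is geodesic and $S(t)\le Ce^{-t}$. For $n=3$ it is the polynomial law $\dot R=\frac12(R^\top-R)R$. For $n\ge4$, Corollary 14 shows that no continuously differentiable feedback has both properties.

## 9. Conclusions

The feedback of [13] combines shortest paths, smoothness and fast convergence. Among closed reduced state spaces, this combination is available exactly when the space is Blaschke at the target. In every other case the cut locus has a corner, and all derivatives of a smooth geodesic feedback vanish there. For an open and dense set of metrics, the best possible decay of the unsettled fraction with $k\ge2$ bounded derivatives is $t^{-1/(k-1)}$. The exact exponent is left open for spaces that are not Blaschke at the target and in which every geodesic from the target minimizes up to a conjugate point. Theorem 9 places it between $1/(k-1)$ and $m/(k-1)$.

## A. Lemmas

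We express $\vartheta^2$ as the minimum of a smooth function on a compact manifold. Let $D$ and $i_0$ be the diameter and the injectivity radius of $\mathcal B$. Fix an integer $N\ge2$ with $(D^2+1)/N<i_0^2/4$. Take a smooth function $\psi\ge d^2$ on $\mathcal B\times\mathcal B$ that equals $d^2$ where $d\le i_0/2$. For $y\in\mathcal B^{N-1}$ define
$$E(x,y)=N\sum_{i=1}^N\psi(y_{i-1},y_i),\qquad y_0=p,\quad y_N=x.$$
By the Cauchy–Schwarz inequality, $\min_yE(x,y)=\vartheta(x)^2$. The minimizers are the equally spaced subdivisions of the shortest paths from $p$ to $x$.

Fix $r_0>0$. Throughout this appendix, $x=\gamma_v(r)$ with $r_0\le r<\rho(v)$, and $s=\rho(v)-r$. All constants are uniform in $x$. Let $y^0$ be the unique minimizer of $F=E(x,\cdot)-r^2\ge0$. Let $H$ be the Hessian of $F$ at $y^0$, and let $\sigma\le C$ be its smallest eigenvalue.

**Lemma 17.** *We have $F(y)\ge cs\,d(y,y^0)^2$ for all $y$. In particular, $\sigma\ge cs$.*

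*Proof.* Since $s$ and $d(y,y^0)$ are bounded, we may assume that $\Delta=F(y)$ is below a small constant. Then $E(x,y)=\int_0^1|\dot\beta|^2$, where $\beta$ is the broken geodesic with $\beta(i/N)=y_i$. The gradient of $F$ with respect to $y_i$ is $-2$ times the jump of $\dot\beta$ at $i/N$.

A nonnegative function with bounded Hessian on a closed manifold satisfies $|\nabla F|^2\le CF$. So all jumps are $O(\sqrt\Delta)$. The mean square speed is $r^2+\Delta$, so every segment has speed $r+O(\sqrt\Delta)$.

Let $e$ be the final unit direction of $\beta$, let $e'=\dot\gamma_v(r)$, and let $\tau$ be a small fixed multiple of $s$. Then $\tau$ is shorter than the last segment of $\beta$, and
$$d\big(\exp_x(-\tau e),\exp_x(\tau e')\big)\le2\tau-c\tau|e-e'|^2.$$
To see this, consider the sum of the distances to the two endpoints. It has gradient $e-e'$ at $x$ and Hessian $O(1/\tau)$ on $B(x,\tau/2)$, so it suffices to displace $x$ by a small multiple of $\tau(e'-e)$.

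The geodesic $\gamma_v$ still minimizes at $r+\tau$, and $\beta$ has length at most $\sqrt{r^2+\Delta}$. Hence
$$r+\tau\le\sqrt{r^2+\Delta}+\tau-c\tau|e-e'|^2,$$
which gives $|e-e'|^2\le C\Delta/s$. Thus $|\dot\beta(1)-re'|\le C\sqrt{\Delta/s}$. Following the geodesic flow backwards from $x$ through the $N-1$ jumps yields $d(y,y^0)\le C\sqrt{\Delta/s}$. ∎

**Lemma 18.** *We have $J(r,v)\le C\sigma$.*

*Proof.* We may assume that $\sigma$ is small. A unit eigenvector $w$ of $H$ for $\sigma$ defines a broken Jacobi field $W$ along $t\mapsto\gamma_v(rt)$, with $W(i/N)=w_i$ and $W(0)=W(1)=0$. The components of $Hw$ are $-2$ times the jumps of $W'$, so these jumps are $O(\sigma)$.

Let $\hat W$ be the unbroken Jacobi field that agrees with $W$ on the first segment. Then $|\hat W-W|\le C\sigma$. Consequently $|\hat W(1)|\le C\sigma$, while $|\hat W'(0)|\ge c$ because $|w|=1$. The derivative of $\exp_p$ at $rv$ thus has a singular value of at most $C\sigma$. Its other singular values are bounded. ∎

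**Lemma 19.** *We have $\ell(x)\ge cs\sqrt\sigma\ge cs\sqrt{J(r,v)}$.*

*Proof.* By Lemma 18 it suffices to prove the first inequality. Use normal coordinates $a$ at $x$ and $w$ at $y^0$. The derivatives of $E$ of each order are uniformly bounded in these coordinates. Write $|w|_H=\langle Hw,w\rangle^{1/2}\ge\sqrt\sigma\,|w|$.

*The cubic term.* For $|w|=1$ and small $|t|$,
$$0\le F(tw)\le\tfrac12t^2|w|_H^2+\tfrac16t^3\,\mathrm D^3F(0)[w,w,w]+Ct^4.$$
Take $t=\pm c|w|_H$. By homogeneity, for all $w$,
$$\big|\mathrm D^3F(0)[w,w,w]\big|\le C|w|_H|w|^2.\tag{7}$$
If $|w|\le\eta\sqrt\sigma$, then $|w|^2\le\eta|w|_H$. For a small fixed $\eta$, Taylor's theorem and (7) therefore give
$$F(w)\ge\tfrac14|w|_H^2\qquad\text{for }|w|\le\eta\sqrt\sigma.\tag{8}$$

*Location of the perturbed minimizers.* Let $x'$ have coordinates $a$ with $|a|\le\delta s\sqrt\sigma$, where $\delta$ is a small constant. Let $y'$ be any global minimizer of $E(x',\cdot)$. Since $E(x',y')\le E(x',y^0)$ and the mixed second derivatives of $E$ are bounded,
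$$F(y')\le C|a|\,d(y',y^0).$$
Lemma 17 gives $d(y',y^0)\le C\delta\sqrt\sigma\le\eta\sqrt\sigma$. So (8) applies to the coordinates $w$ of $y'$ and yields $\frac14|w|_H^2\le C|a|\,|w|_H/\sqrt\sigma$. Using $s\le C\sigma$, we conclude that
$$|a|\le C\delta\sigma^{3/2},\qquad|w|_H\le C\delta\sigma.\tag{9}$$

*Rescaling.* Put
$$a=\sigma^{3/2}b,\qquad w=\sigma H^{-1/2}\zeta,\qquad\Phi(b,\zeta)=\sigma^{-2}E(a,w).$$
Note that $|w|_H=\sigma|\zeta|$ and $|w|\le\sqrt\sigma\,|\zeta|$. A derivative of $\Phi$ of order $i$ in $b$ and order $j\ge1$ in $\zeta$ is $O(\sigma^{(3i+j-4)/2})$. It is therefore bounded unless $i=0$ and $j\le3$. At the origin, $\mathrm D_\zeta\Phi=0$, $\mathrm D_\zeta^2\Phi=I$, and $\mathrm D_\zeta^3\Phi$ is bounded by (7) and polarization. Integrating from the origin, in the order $j=3,2,1$, bounds these three derivatives as well.

Thus $\mathrm D_\zeta\Phi$ has uniformly bounded derivatives of each order on a fixed ball. On a smaller fixed ball, $\Phi$ is strictly convex in $\zeta$. By the implicit function theorem, for small $b$ it has exactly one critical point $\zeta(b)$ there, and the derivatives of $\zeta(b)$ are uniformly bounded. For small $\delta$, (9) places every global minimizer in this ball.

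Every point of $B(x,\delta s\sqrt\sigma)$ consequently has exactly one shortest path to $p$. Points with two shortest paths are dense in $\mathcal C$, so this ball avoids $\mathcal C$. On it,
$$\mathrm D(\vartheta^2)(a)=\mathrm D_aE(a,w(a)),\qquad w(a)=\sigma H^{-1/2}\zeta(\sigma^{-3/2}a).$$
The chain rule gives $|\nabla^jZ|\le C\sigma^{-3j/2}\le C(s\sqrt\sigma)^{-j}$ for $1\le j\le k$. A small fixed multiple of $s\sqrt\sigma$ therefore qualifies in the definition of $\ell(x)$. ∎
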